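\documentclass[letterpaper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{\geq0}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\id}{\mathrm{id}}

\title{\LARGE A Short Proof of the Small Gain Theorem With a
Region-Dependent Input-to-State Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two interconnected systems with locally Lipschitz ISS-Lyapunov functions are
considered. One has a single gain, and the other has a local and a non-local
gain. A theorem of Stein Shiromoto, Andrieu and Prieur states that the origin
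is globally asymptotically stable when the two resulting small gain conditions
hold on overlapping intervals that cover the positive half-line. A short,
self-contained proof is given here. It uses one continuous Lyapunov function,
defined by an explicit formula in the gains. No gain is smoothed, and no local
estimate has to be matched with a non-local one. An example shows the
construction.
\end{abstract}

\section{Introduction}

Small gain arguments for nonlinear feedback loops go back to \cite{Zames}.
Within the theory of Input-to-State Stability (ISS) \cite{Sontag,SontagWang},
the Small Gain Theorem was proved by trajectory estimates in \cite{JTP} and by
Lyapunov functions in \cite{JMW}. A recent survey is \cite{JiangLiu}.

The method of \cite{JMW} combines the ISS-Lyapunov functions $V$ and $W$ of the
subsystems into $\max\{\sigma(V),W\}$. The function $\sigma$ must lie strictly
between one gain and the inverse of the other, and must have a continuous
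positive derivative. Its existence is the subject of
\cite[Lemma A.1]{JMW}. For networks, $\sigma$ is replaced by a sufficiently
regular path \cite{DRW}.

In \cite{SAP}, one subsystem is allowed two gains, each valid in its own
region. The main result \cite[Theorem 2]{SAP} gives global asymptotic
stability when the regions overlap and a small gain condition holds on each.
Its proof extends the regional gains, applies the method of \cite{JMW} locally
and non-locally, and then rebuilds the non-local Lyapunov function in order to
compare sublevel sets. The regional estimates of \cite{SAP2} also rest on
\cite[Lemma A.1]{JMW}. That work and \cite{FSD} go on to treat gaps between the
regions. One could instead merge the two gains and quote the classical theorem,
but this leaves the work to the smoothing in \cite{JMW} or to the trajectory
estimates in \cite{JTP,SontagWang}.

In this work, \cite[Theorem 2]{SAP} is proved under its original assumptions
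without any of these steps. The Lyapunov function is
\[
  \max\bigl\{V+\sigma(V),\ W+\sigma^{-1}(W)\bigr\},
\]
where $\sigma$ is the gain of the single-gain subsystem, enlarged so as to be
unbounded. The first entry decreases at least as fast as $V$ whenever $V$
decreases, and the same holds for the second entry and $W$. Thus $\sigma$ is
never differentiated. Only its continuity and strict monotonicity matter, so it
does not have to be separated from the gains to make room for smoothing.

Several ingredients are borrowed. The maximum comes from \cite{JMW}. Covering
the $(V,W)$-plane by regions where $V$ or $W$ decreases is the viewpoint of
\cite{AngeliAstolfi}. Labelling the point $(s,\sigma(s))$ by $s+\sigma(s)$ is
Minty's parametrization of a monotone graph \cite{Minty}, and paths of decay
are reparametrized to gain regularity in \cite{Kawan}. A merely continuous
max-type function built from an ISS gain appears in \cite{WMNK}, for
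optimization dynamics whose cost decreases along solutions. The contribution
here is the formula above and the proof that it allows.

Section~\ref{sec:background} fixes the setting, and Section~\ref{sec:main}
states the assumptions and the theorem. An example is worked out in
Section~\ref{sec:illustration}. The proof occupies Section~\ref{sec:proof},
and Section~\ref{sec:conclusion} concludes. Two elementary facts used in the
proof are established in Section~\ref{sec:auxiliary}.

{\small\textbf{Notation.} The Euclidean norm is $|\cdot|$, and $\id$ is the
identity of $\Rp$. A function is \emph{positive definite} if it vanishes at the
origin and is positive elsewhere. It is \emph{proper} if it tends to infinity
with the norm of its argument. The class $\cK$ consists of the continuous,
strictly increasing, positive definite functions on $\Rp$. Its unbounded
members form the class $\cK_\infty$, which is closed under inversion.}

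\section{Background and problem statement}\label{sec:background}

\textbf{System under consideration.} Let $f:\R^n\times\R^m\to\R^n$ and
$g:\R^n\times\R^m\to\R^m$ be continuous and vanish at the origin. The
interconnection is
\begin{equation}\label{eq:system}
  \dot x=f(x,z),\qquad \dot z=g(x,z).
\end{equation}
By Peano's theorem and the continuation theorem \cite[Chapter II]{Hartman}, a
continuously differentiable solution starts from every point, and a maximal
forward solution that stays bounded is defined on $\Rp$. Uniqueness is not
needed: every statement below concerns all maximal forward solutions.

\begin{definition}
The \emph{Dini derivatives} of $V:\R^n\to\R$ and $W:\R^m\to\R$ along
\eqref{eq:system} are
\begin{align*}
  D_f^+V(x,z)&=\limsup_{\tau\searrow0}\tfrac{V(x+\tau f(x,z))-V(x)}{\tau},\\
  D_g^+W(x,z)&=\limsup_{\tau\searrow0}\tfrac{W(z+\tau g(x,z))-W(z)}{\tau}.
\end{align*}
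\end{definition}

\begin{definition}
The origin is \emph{globally asymptotically stable} for \eqref{eq:system} if it
is Lyapunov stable and every maximal solution is defined on $\Rp$ and tends to
the origin.
\end{definition}

Throughout, $V:\R^n\to\Rp$ and $W:\R^m\to\Rp$ are locally Lipschitz, positive
definite and proper. The rates $\lambda_x:\R^n\to\Rp$ and
$\lambda_z:\R^m\to\Rp$ are continuous and positive definite. The ISS-Lyapunov
functions and rates of \cite{SAP} have these properties. The assumptions are
numbered as in that paper, and the first concerns the $z$-subsystem.

\begin{assumption}\label{a:z}
For some $\delta\in\cK$ and all $(x,z)$,
\begin{equation}\label{eq:z}
  W(z)\geq\delta(V(x))\ \Rightarrow\ D_g^+W(x,z)\leq-\lambda_z(z).
\end{equation}
\end{assumption}

\textbf{Problem statement.} Two regional gains are given for the
$x$-subsystem. The aim is to obtain global asymptotic stability directly from
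them and from $\delta$, although the gains may be bounded and need not be
differentiable.

\section{Assumptions and main result}\label{sec:main}

\subsection{Local assumptions on the $x$-subsystem}

\begin{assumption}\label{a:local}
There are $\gamma_\ell\in\cK$ and $M_\ell\in(0,\sup\gamma_\ell)$ such that,
for all $z$ and all $x$ in the closure of $\{V<M_\ell\}$,
\begin{equation}\label{eq:local}
  V(x)\geq\gamma_\ell(W(z))\ \Rightarrow\ D_f^+V(x,z)\leq-\lambda_x(x).
\end{equation}
\end{assumption}

\begin{assumption}\label{a:localsg}
For all $s\in(0,M_\ell]$, $\gamma_\ell(\delta(s))<s$.
\end{assumption}

\subsection{Non-local assumptions on the $x$-subsystem}

\begin{assumption}\label{a:global}
There are $\gamma_g\in\cK$ and $M_g\in(0,\sup\gamma_g)$ such that, for all $z$
and all $x$ with $V(x)\geq M_g$,
\begin{equation}\label{eq:global}
  V(x)\geq\gamma_g(W(z))\ \Rightarrow\ D_f^+V(x,z)\leq-\lambda_x(x).
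\end{equation}
\end{assumption}

\begin{assumption}\label{a:globalsg}
For all $s\in[M_g,\infty)$, $\gamma_g(\delta(s))<s$.
\end{assumption}

\subsection{Main result}

\begin{assumption}\label{a:overlap}
The two regions overlap: $M_g<M_\ell$.
\end{assumption}

Define the class $\cK_\infty$ functions
\begin{equation}\label{eq:sigma}
  \kappa=\id+\gamma_\ell+\gamma_g,\qquad \sigma=\max\{\delta,\kappa^{-1}\},
\end{equation}
and set
\begin{equation}\label{eq:U}
\begin{gathered}
  P(x)=V(x)+\sigma(V(x)),\qquad Q(z)=W(z)+\sigma^{-1}(W(z)),\\
  U(x,z)=\max\{P(x),Q(z)\}.
\end{gathered}
\end{equation}
The functions $P$, $Q$ and $U$ are continuous, positive definite and proper.
The first sentence of the next statement is \cite[Theorem 2]{SAP}.

\begin{theorem}\label{thm:main}
If Assumptions \ref{a:z}--\ref{a:overlap} hold, then the origin is globally
asymptotically stable for \eqref{eq:system}. In addition, $U$ is nonincreasing
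along solutions and, whenever $0<\varepsilon\leq c$, there is $\mu>0$ such that
every maximal solution with $U(x(0),z(0))\leq c$ satisfies
\begin{equation}\label{eq:estimate}
  U(x(t),z(t))\leq\max\{\varepsilon,\ c-\mu t\}\qquad\text{for all }t\geq0.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:weaker}
The proof uses only the non-strict forms of the inequalities in Assumptions
\ref{a:localsg}, \ref{a:globalsg} and \ref{a:overlap}. It does not use the
bounds $M_\ell<\sup\gamma_\ell$ and $M_g<\sup\gamma_g$. Nor does it use the
Lipschitz conditions on $f$ and $g$, or the separate global ISS inequality for
$V$, which are standing hypotheses in \cite{SAP}.
\end{remark}

\section{Illustration}\label{sec:illustration}

\begin{example}
The scalar $x$-subsystem below is taken from \cite{SAP}. The $z$-subsystem is
changed, because the example there has $M_\ell<M_g$. Consider
\[
  \dot x=-x\bigl(\tfrac14+(x-1)^2\bigr)+z,\qquad
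  \dot z=-z+\frac{9}{10}\,\frac{x}{3+5|x|},
\]
with $V(x)=|x|$, $W(z)=|z|$, $\lambda_x(x)=|x|/20$ and $\lambda_z(z)=|z|/10$.

\noindent\emph{Assumption \ref{a:z}.} It holds with the bounded gain
$\delta(s)=s/(3+5s)$, since $D_g^+W\leq-|z|+\frac9{10}\delta(|x|)$.

\noindent\emph{Assumptions \ref{a:local} and \ref{a:localsg}.} For
$|x|\leq1/2$, one has $D_f^+V\leq-|x|/2+|z|$. Take $M_\ell=1/2$ and
$\gamma_\ell(r)=5r/2$. Then $\gamma_\ell(\delta(s))\leq5s/6$.

\noindent\emph{Assumptions \ref{a:global}--\ref{a:overlap}.} Everywhere,
$D_f^+V\leq-|x|/4+|z|$. Take $\gamma_g(r)=5r$. Then
$\gamma_g(\delta(s))<s$ exactly when $s>2/5$, so $M_g=9/20$ is admissible.

Neither gain suffices alone. Implication \eqref{eq:local} fails at
$(x,z)=(1,2/5)$, and $\gamma_g$ violates the small gain condition on $(0,2/5]$.
Theorem~\ref{thm:main} applies, and $U$ is given by \eqref{eq:U} with
\[
  \sigma(s)=\max\Bigl\{\frac{s}{3+5s},\frac{2s}{17}\Bigr\},\qquad
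  \sigma^{-1}(r)=
  \begin{cases}
    3r/(1-5r),&r\leq11/85,\\
    17r/2,&r>11/85.
  \end{cases}
\]
\end{example}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}
The argument has three parts. The first shows that $V$ decreases on one side of
the graph of $\sigma$ and $W$ on the other. The second deduces that $U$
decreases, and the third concludes.

\medskip
\emph{First part.} For all $(x,z)$,
\begin{align}
  W(z)\leq\sigma(V(x))&\ \Rightarrow\ D_f^+V(x,z)\leq-\lambda_x(x),
    \label{eq:below}\\
  W(z)\geq\sigma(V(x))&\ \Rightarrow\ D_g^+W(x,z)\leq-\lambda_z(z).
    \label{eq:above}
\end{align}
Indeed, \eqref{eq:above} follows from \eqref{eq:z} and $\sigma\geq\delta$. For
\eqref{eq:below}, put $s=V(x)$. Let $\gamma=\gamma_\ell$ if $s<M_\ell$. Let
$\gamma=\gamma_g$ otherwise, in which case $s\geq M_g$ by
Assumption~\ref{a:overlap}. Then $\gamma(\delta(s))\leq s$ by
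Assumption~\ref{a:localsg} or \ref{a:globalsg}, and
$\gamma(\kappa^{-1}(s))\leq s$ because $\gamma\leq\kappa$. Hence
$W(z)\leq\sigma(s)$ gives $\gamma(W(z))\leq\gamma(\sigma(s))\leq V(x)$, and
\eqref{eq:local} or \eqref{eq:global} applies.

\medskip
\emph{Second part.} Fix $0<\varepsilon\leq c$. The sets
$\{\varepsilon\leq P\leq c\}$ and $\{\varepsilon\leq Q\leq c\}$ are compact and
do not contain the origin. Choose $\mu>0$ with $\lambda_x>\mu$ on the first and
$\lambda_z>\mu$ on the second. Along any solution, write $v,w,p,q,u$ for the
values of $V,W,P,Q,U$ as functions of time. The claim is that
\begin{equation}\label{eq:step}
  \varepsilon\leq u(t)\leq c\ \Rightarrow\
  u(t+\tau)\leq u(t)-\mu\tau\quad\text{for all small }\tau>0.
\end{equation}
It suffices to bound both $p(t+\tau)$ and $q(t+\tau)$ by $u(t)-\mu\tau$.

If $p(t)<u(t)$, the bound for $p$ follows from continuity. Suppose that
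$p(t)=u(t)$. The strictly increasing function $\id+\sigma$ maps $v$ to $p$ and
$\sigma^{-1}(w)$ to $q$, so $p(t)\geq q(t)$ means $w(t)\leq\sigma(v(t))$. By
\eqref{eq:below}, $D_f^+V(x(t),z(t))\leq-\lambda_x(x(t))<-\mu$. For small
$\tau>0$, Lemma~\ref{lem:dini} and the monotonicity of $\sigma$ then give
\[
  v(t+\tau)\leq v(t)-\mu\tau,\qquad \sigma(v(t+\tau))\leq\sigma(v(t)).
\]
Adding these inequalities yields $p(t+\tau)\leq u(t)-\mu\tau$. The bound for $q$
is obtained in the same way, with $w$, $\sigma^{-1}$ and \eqref{eq:above} in
place of $v$, $\sigma$ and \eqref{eq:below}.

\medskip
\emph{Third part.} At each $t$ with $u(t)>0$, apply \eqref{eq:step} with
$\varepsilon=c=u(t)$. By Lemma~\ref{lem:monotone}, $u$ is nonincreasing. Since
$U$ is continuous, positive definite and proper, the origin is stable and every
maximal solution is bounded, hence defined on $\Rp$.

Now let $u(0)\leq c$ and $u(T)>\varepsilon$. Then $\varepsilon\leq u\leq c$ on
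$[0,T]$. By \eqref{eq:step}, Lemma~\ref{lem:monotone} applies to
$t\mapsto u(t)+\mu t$ and gives $u(T)\leq c-\mu T$. This is
\eqref{eq:estimate}. As $\varepsilon$ is arbitrary, $u(t)\to0$, and so the
solution tends to the origin.
\end{proof}

\section{Conclusion and perspectives}\label{sec:conclusion}

The regional hypotheses are needed only to verify \eqref{eq:below}, one point at
a time. After that, the single function \eqref{eq:U} gives stability and
convergence together. The function $\max\{\sigma(V),W\}$ has the same sublevel
sets, but its derivative can vanish where that of $\sigma$ does. The additional
terms in \eqref{eq:U} restore the decay rate that smoothing provides in
\cite{JMW}.

The function $U$ is only claimed to be continuous, so the smooth scaling of
\cite{JMW} remains useful when a design requires derivatives. External inputs
have not been considered. Neither has the case $M_\ell<M_g$, for which
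\cite{SAP2,FSD} impose further conditions in the gap.

\section{Auxiliary results}\label{sec:auxiliary}

Both facts are classical. Their proofs are included for completeness.

\begin{lemma}\label{lem:dini}
Let $(x(\cdot),z(\cdot))$ solve \eqref{eq:system}. If
$D_f^+V(x(t),z(t))<-\mu$, then $V(x(t+\tau))\leq V(x(t))-\mu\tau$ for all small
$\tau>0$. The same holds for $W$, $g$ and $z$.
\end{lemma}

\begin{proof}
One has $x(t+\tau)=x(t)+\tau f(x(t),z(t))+o(\tau)$. Since $V$ is locally
Lipschitz, the upper limit of $\bigl(V(x(t+\tau))-V(x(t))\bigr)/\tau$ as
$\tau\searrow0$ equals $D_f^+V(x(t),z(t))$. The case of $W$ is identical.
\end{proof}

\begin{lemma}\label{lem:monotone}
Let $\xi:[a,b]\to\Rp$ be continuous. Suppose that, at each $t\in[a,b)$ with
$\xi(t)>0$, one has $\xi(t+\tau)\leq\xi(t)$ for all small $\tau>0$. Then
$\xi(b)\leq\xi(a)$.
\end{lemma}

\begin{proof}
Otherwise, pick $r$ with $\xi(a)<r<\xi(b)$, and let $t$ be the last time at
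which $\xi=r$. Then $\xi>\xi(t)>0$ on $(t,b]$, contrary to the hypothesis.
\end{proof}

\end{document}
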